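# A Direct Proof of Total Dual Integrality for Facility Location on Even Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Chen, Chen and Zang states that the linear system of the prize-collecting facility location problem is totally dual integral exactly when the input digraph has no odd cycle in the sense of Baïou and Barahona, and that the problem can then be solved in $O(m^2\log^2 m)$ time, where $m$ is the number of arcs. We prove the characterization by a short exchange argument that uses neither total unimodularity nor the Baïou–Barahona integrality theorem. Together with standard flow and matching algorithms, the same exchange gives an $O(m^2\log m)$ algorithm for these digraphs. The companion theorem on uncapacitated facility location, for instances in which every customer has a neighbor, follows by a reduction.

## 1 Introduction

In the *prize-collecting location problem* (PCLP), each vertex of a digraph $G=(V,A)$ is both a customer and a possible site for a facility. Opening a facility at $v$ earns $w_v$. If $u$ is open and $v$ is not, an arc $uv$ may be used to serve $v$, which earns $w_{uv}$. No vertex is served twice, and the total profit is to be maximized. The linear relaxation is

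$$
\begin{aligned}
\text{(PP)}\quad\text{Maximize }\ &\sum_{uv\in A}w_{uv}x_{uv}+\sum_{v\in V}w_vy_v\\
\text{subject to }\ &\ell_v:=y_v+\sum_{u:\,uv\in A}x_{uv}\le 1&&\forall v\in V,&&\text{(1.1a)}\\
&x_{uv}\le y_u&&\forall uv\in A,&&\text{(1.1b)}\\
&x\ge0,\quad y\ge 0,&&&&\text{(1.1c)}
\end{aligned}
$$

and its dual is

$$
\begin{aligned}
\text{(PD)}\quad\text{Minimize }\ &\sum_{v\in V}\alpha_v\\
\text{subject to }\ &\alpha_v+\beta_{uv}\ge w_{uv}&&\forall uv\in A,\\
&\alpha_u-\sum_{v:\,uv\in A}\beta_{uv}\ge w_u&&\forall u\in V,\\
&\alpha\ge0,\quad\beta\ge0.
\end{aligned}
$$

Write $\pi(G)$ for the system (1.1a–c) and $P(G)$ for its polytope. A system is *totally dual integral* (TDI) if the dual has an integral optimal solution for every integral objective with finite optimum. A polyhedron is *integral* if every nonempty face contains an integral point. By a theorem of Edmonds and Giles [7], a TDI system with integral right-hand side defines an integral polyhedron.

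Paths, cycles and connectivity always refer to the underlying undirected multigraph. A *head* of a cycle $Z$ is a vertex entered by an arc of $Z$, and a *tail* is a vertex left by one. A vertex that is both is *mixed*. We call $Z$ *odd* if it has an odd number of heads, and call $G$ *even* if it has no odd cycle. This agrees with [1, 4], since the number of heads is the length of $Z$ minus its number of sources. Running times count arithmetic operations and comparisons, and ignore isolated vertices.

Baïou and Barahona [1] proved the equivalence of (i) and (ii) below. Chen, Chen and Zang [4, Theorem 1.2] added (iii) and the algorithmic assertion, with the bound $O(m^2\log^2m)$.

**Theorem 1.1** *For a digraph $G=(V,A)$ with $m$ arcs, the following are equivalent:*

*(i) $G$ is even;*

*(ii) $P(G)$ is integral;*

*(iii) $\pi(G)$ is TDI.*

*If $G$ is even, then for every $w\in\mathbb Z^{V\cup A}$ an integral optimal solution of (PP) can be found in $O(m^2\log m)$ time.*

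The argument in [4] quotes [1] for (ii)⇒(i). For the rest, it asserts that the constraint matrix of an even digraph is restricted totally unimodular, and then applies theorems of Commoner and of Hoffman and Kruskal, and the decomposition algorithm of Yannakakis [15].

That assertion, as made in the preprint of [4], can fail when $G$ has a cut vertex. Take a star with three leaves and replace each edge by two opposite arcs. Every cycle has two heads, so this digraph is even. In the $10\times10$ matrix of (1.1a–b), add the column of each $x_{uv}$ to that of $y_u$. The result is block triangular, with diagonal blocks $I_6$ and

$$
\begin{pmatrix}1&1&1&1\\1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix},
$$

so the determinant is $\pm2$. The proof below covers all digraphs.

Our proof of the equivalence adds the constraints (1.1a) one at a time and reads off an odd cycle from the first fractional vertex to appear. It needs only basic linear programming and the Edmonds–Giles theorem. The algorithm also uses Menger's theorem, Gomory–Hu trees, minimum cuts and weighted matchings. No result about facility location or about a special class of matrices is quoted.

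Several ideas are borrowed. The exchange is the one behind Chvátal's adjacency criterion for stable set polytopes [5]. The induction for (ii)⇒(iii) is a standard device from the theory of perfect graphs; compare Lovász [11]. The half-integral point on an odd cycle comes from [1]. Reducing the optimization problem along two-edge cuts to flows and matchings is Yannakakis's idea [15]. We carry it out as one dynamic program over a Gomory–Hu tree, in which claim (2) is an analogue of the inequalities of Trotignon and Vušković for 2-joins [14].

There are other approaches. The implication (i)⇒(iii) can also be drawn from the theory of balanced $(0,\pm1)$ matrices [6]. Baïou and Barahona have related the problem to perfect graphs [2] and have given a combinatorial algorithm [3]. We have not examined the full texts of [2, 3] or the journal version of [4].

In the *uncapacitated facility location problem* (UFLP), the input is a *bipartite digraph* $G=(F\cup C,A)$. By this we mean that every arc goes from a *facility* in $F$ to a *customer* in $C$. Such a digraph is even exactly when all its cycle lengths are divisible by 4. The relaxation and its dual are

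$$
\text{(UP)}\quad\min\Big\{\sum_{uv\in A} c_{uv}x_{uv}+\sum_{u\in F}c_uy_u:\ \sum_{u}x_{uv}=1\ (v\in C),\ \ 0\le x_{uv}\le y_u\ (uv\in A),\ \ y\ge0\Big\},
$$

$$
\text{(UD)}\quad\max\Big\{\sum_{v\in C}\alpha_v:\ \alpha_v-\beta_{uv}\le c_{uv}\ (uv\in A),\ \ \sum_v\beta_{uv}\le c_u\ (u\in F),\ \ \beta\ge0\Big\}.
$$

Let $\sigma(G)$ and $Q(G)$ be the system and the polyhedron of (UP). Let $F^*$ be the set of facilities adjacent to a customer of degree one, and put $G^*=G-F^*$. From Theorem 1.1 we recover [4, Theorem 1.5], again with the better time bound. The hypothesis on customers, tacit in [4], says only that $Q(G)\neq\emptyset$.

**Theorem 1.2** *For a bipartite digraph $G$ with $m$ arcs in which every customer has a neighbor, the following are equivalent:*

*(i) $G^*$ is even;*

*(ii) $Q(G)$ is integral;*

*(iii) $\sigma(G)$ is TDI.*

*If $G^*$ is even, then for every integral $c$ with finite optimum an integral optimal solution of (UP) can be found in $O(m^2\log m)$ time.*

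The min-max relations in [4, Corollaries 1.3 and 1.6] follow at once from these two theorems.

## 2 Proofs

Our systems consist of *sum constraints*, which bound a sum of variables by 1, and *order constraints* $x_{uv}\le y_u$. Let $p$ and $q$ be 0–1 solutions of such a system. The graph $\Gamma(p,q)$ has as nodes the variables on which $p$ and $q$ differ. Two nodes are joined by a *sum edge* or an *order edge* if they occur together in a constraint of that kind.

**Lemma 2.1** *Each constraint contains at most two nodes of $\Gamma(p,q)$. The sign of $q-p$ changes along a sum edge and is preserved along an order edge. Exchanging the values of $p$ and $q$ on a component of $\Gamma(p,q)$ gives two solutions.*

**Proof.** In a sum constraint, each of $p$ and $q$ has at most one 1. If both variables of an order constraint change, they change between $(0,0)$ and $(1,1)$. After the exchange, each new vector agrees with $p$ or with $q$ on all the variables of any given constraint. ∎

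Each $x$-variable occurs in at most one constraint of each kind. Hence:

(2.1) An $x$-variable in the interior of a path of $\Gamma(p,q)$ meets one sum edge and one order edge of that path.

**Proof of Theorem 1.1 (equivalence).**

(i)⇒(ii). For $U\subseteq V$, let $P_U$ be the polytope defined by (1.1b–c), $y\le1$, and $\ell_t\le1$ for $t\in U$. Thus $P_V=P(G)$. The polytope $P_\emptyset$ is integral: rounding one of its points at a threshold $\theta\in(0,1)$ gives a 0–1 point of $P_\emptyset$, and averaging over $\theta$ returns the original point.

Suppose $P(G)$ is not integral. Then there are $U$ and $v\notin U$ such that $P_U$ is integral and $P_{U\cup\{v\}}$ is not. A new vertex arises only where the hyperplane $\ell_v=1$ crosses an edge of $P_U$. So $P_U$ has adjacent vertices $p,q$ with $\ell_v(p)=0$ and $\ell_v(q)\ge2$.

Form $\Gamma(p,q)$ with respect to the constraints of $P_U$. It is connected, since otherwise Lemma 2.1 would give two other 0–1 points of $P_U$ with the same midpoint as $p$ and $q$. Let $R$ be a shortest path in it joining two distinct variables of $\ell_v$. As $q-p=1$ at both ends, $R$ has an even number of sum edges.

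The sums $\ell_t$ partition the variables. A sum edge stays within one $\ell_t$. An order edge $y_ux_{ut}$ joins $\ell_u$ to $\ell_t$ and corresponds to the arc $ut$. If $R$ meets $\ell_t$ with $t\ne v$, then by (2.1) and Lemma 2.1 it does so either in $y_t$ alone or in the two ends of one of its sum edges. Hence the order edges of $R$ correspond to a cycle of $G$ through $v$, and $t$ is a head of this cycle exactly in the second case. The vertex $v$ is also a head, because some end of $R$ is an $x$-variable and no sum edge meets it. So the cycle is odd.

(ii)⇒(iii). For integral $w$, the optimum $\tau$ of (PP) is a nonnegative integer. We use induction on $\tau$. Let $(\alpha,\beta)$ be optimal for (PD). If $\tau=0$, then $\alpha=0$, and lowering each $\beta_{uv}$ to $\max\{w_{uv},0\}$ gives an integral optimal solution.

Otherwise some $\alpha_v$ is positive, so every optimal solution of (PP) has $\ell_v=1$. Subtract $\ell_v$ from the objective. Optimal vertices of $P(G)$ lose 1. The other vertices had value at most $\tau-1$ and gain nothing. By induction, the new dual has an integral solution of value at most $\tau-1$. Adding 1 to its coordinate $\alpha_v$ gives an integral solution of (PD) of value at most $\tau$.

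(iii)⇒(ii) is the Edmonds–Giles theorem.

(ii)⇒(i). Let $Z$ be a cycle. Put $x=\frac12$ on its arcs, $y=\frac12$ on its tails, and 0 elsewhere. This point lies in $P(G)$. Take an integral point in the smallest face containing it. That point vanishes wherever ours does, has $x_{uv}=y_u$ on the arcs of $Z$, and has $\ell_v=1$ at the heads of $Z$. Summing the last equations shows that the number of heads is $2\sum_u y_u$, which is even. ∎

We now turn to the algorithm. It calls the following classical routines, stated for a graph with $n$ vertices and $e$ edges.

- A minimum directed cut between two given vertices [13] and a maximum-weight matching [8] can each be found in $O(n(n+e)\log n)$ time.
- A connected graph has a *Gomory–Hu tree* [9]. This is a tree on the same vertices such that deleting any tree edge $tt'$ leaves the two sides of a minimum cut between $t$ and $t'$. It is built from $n-1$ maximum flows in contractions of the graph, whose values are the sizes of these cuts.

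**Lemma 2.2** *In an even bipartite digraph, no facility is joined to a customer by three arc-disjoint paths.*

**Proof.** The three lengths would be odd, so two of them would be congruent modulo 4. The union of those two paths would have $2 \pmod 4$ arcs. But this union decomposes into cycles. ∎

Let (BP) denote the PCLP on a bipartite digraph when only facilities may be opened. Its variables are 0–1. The constraint *at a customer* $v$ is $\sum_u x_{uv}\le1$, and the constraints *at a facility* $u$ are $x_{uv}\le y_u$.

**Lemma 2.3** *On an even bipartite digraph $B$ with $N$ vertices and arcs in total, (BP) can be solved in $O(N^2\log N)$ time.*

**Proof.** We may assume that $B$ is connected. For a vertex set $X$, let $\delta(X)$ be the set of arcs with exactly one end in $X$. Call $X$ a *piece* if $|\delta(X)|\le2$.

A *solution on $X$* assigns 0 or 1 to the facilities in $X$ and the arcs meeting $X$, subject to the constraints at the vertices of $X$. Its value counts the facilities in $X$ and the arcs whose customer is in $X$. The *table* of a piece records, for each of the at most four assignments to $\delta(X)$, the best value of a solution on $X$ extending it, or $-\infty$ if there is none. We first show the following.

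(1) Suppose a piece $X$ is partitioned into pieces $Y_1,\dots,Y_r$ with known tables and a set $K$ with $K\subseteq C$ or $K\subseteq F$. Then the table of $X$ can be computed in $O(k^2\log k)$ time, where $k=|K|+r+1$.

If an arc joins $Y_i$ to $Y_j$, their union is a piece, and its table is obtained from theirs in constant time. So we may assume there is no such arc. Call the arcs between $K$ and the $Y_i$ *free*. Every other arc that meets $K$ or lies in some $\delta(Y_i)$ belongs to $\delta(X)$.

Fix an assignment $s$ to $\delta(X)$. If it serves a customer of $X$ twice, its entry is $-\infty$. Assume it does not.

**Case 1.** $K\subseteq C$.

Set all free arcs to 0, and discard those whose customer is already served by $s$. For each $i$, consider the nonempty sets $S$ of remaining free arcs at $Y_i$ that have distinct customers. Switching $S$ to 1 yields a gain equal to the weight of $S$ plus the change in the table entry of $Y_i$. Gains for different $i$ add.

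Build a graph on $K$ and new vertices $z_1,\dots,z_r$. Represent $S$ by the edge $vz_i$ if it has one customer $v$, and by the edge $vv'$ if it has two customers $v,v'$. Give this edge the gain of $S$ as its weight. Edges arising from the same $Y_i$ pairwise intersect. Edges arising from different pieces intersect exactly when they share a customer. So a maximum-weight matching gives the best choice of free arcs.

**Case 2.** $K\subseteq F$.

For $y\in\{0,1\}^K$, let $g_i(y)$ be the best table entry of $Y_i$ that agrees with $s$ and has $x_{uv}\le y_u$ on the free arcs. It is finite, since those arcs may be set to 0. We must maximize

$$\sum_{u\in K}w_uy_u+\sum_i g_i(y),$$

where $y_u$ is fixed at 1 if $s$ uses an arc at $u$.

Each $g_i$ is affine unless $Y_i$ has free arcs from two distinct facilities $u,u'\in K$. In that case it is an affine function plus $\Delta_iy_uy_{u'}$, where

$$\Delta_i=g_i(0,0)+g_i(1,1)-g_i(0,1)-g_i(1,0).$$

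(2) If $\Delta_i\ne0$, then $B$ has a path from $u$ to $u'$, with interior in $Y_i$, whose number of customers is even if $\Delta_i>0$ and odd if $\Delta_i<0$.

To prove (2), use the constraints at $Y_i$ together with the order constraints of its two free arcs. Of the pairs $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$, take the one with the larger sum of $g_i$. Let $p,q$ be optimal solutions for these two values of $(y_u,y_{u'})$. If $y_u$ and $y_{u'}$ lay in different components of $\Gamma(p,q)$, an exchange would give solutions for the other pair with the same total value, which is impossible.

So a path of $\Gamma(p,q)$ joins them. In (BP), $y$-variables meet only order edges, so by (2.1) this path has the pattern $y,x,x,y,\dots,x,x,y$. It traces a path of $B$ with one customer for each sum edge. The sign rule of Lemma 2.1 now gives (2).

Form a multigraph on $K$ with an edge $uu'$ for each nonzero $\Delta_i$, carrying the sign of $\Delta_i$. By (2), each of its cycles expands into a cycle of $B$, and so has an even number of negative edges. Hence $K$ can be split into two parts so that precisely the negative edges cross [10]; the parts are found along a spanning forest.

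Replace $y_u$ by $1-y_u$ on one part, which makes every quadratic coefficient positive, and substitute the fixed variables. Up to a constant, the objective takes the form

$$\sum_u a_uy_u-\sum_i|\Delta_i|\,y_u(1-y_{u'}).$$

Maximizing this is a minimum cut problem [12]. Use an arc $uu'$ of capacity $|\Delta_i|$ for each quadratic term. Add an arc of capacity $|a_u|$ from the source to $u$ if $a_u>0$, and from $u$ to the sink otherwise. The vertices with $y_u=1$ are those on the source side. This proves (1).

Now take a Gomory–Hu tree of $B$ and root it. The cut between a vertex and its parent has size at most the degree of that vertex. So the flow values total $O(N)$, and augmenting paths build the tree in $O(N^2)$ time.

Mark the root, and mark every vertex that lies on the opposite side of the bipartition from its parent. For a marked vertex $t$, let $X_t$ consist of $t$ and its descendants. By Lemma 2.2 and Menger's theorem, $X_t$ is a piece. Let $K_t$ be the set of vertices whose path to the root has $t$ as its first marked vertex. Then $K_t$ lies on one side of the bipartition, and $X_t$ is partitioned into $K_t$ and the pieces $X_{t'}$ for marked $t'$ with parent in $K_t$.

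Apply (1) from the leaves upward. The parameters $k$ sum to $O(N)$, so this takes $O(N^2\log N)$ time. The table at the root gives the optimum, and retracing the choices gives an optimal solution. ∎

It remains to pass from general digraphs to bipartite ones. To *split* a vertex $v$, replace it by a vertex $v^+$ carrying its outgoing arcs and a vertex $v^-$ carrying its incoming arcs, and add the *link* $v^+v^-$. Splitting every vertex of a digraph $D$ gives a bipartite digraph $B(D)$. A cycle *lifts* to a cycle with the same number of heads, by using the link at each split vertex that is mixed on it.

**Lemma 2.4** *If $D$ is even, connected and has no cut vertex, then $B(D)$ is even.*

**Proof.** Split the vertices one at a time. Splitting $v$ keeps $D-u$ connected for every other vertex $u$ for which it was connected. So it suffices to show that if $D$ is even and $D-v$ is connected, then every cycle present after splitting $v$ is a lift.

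A cycle that is not a lift contains $v^+$ and $v^-$ but not their link. It yields two cycles $Z_1,Z_2$ of $D$ that meet only in $v$, with $v$ mixed on both. Neither is a loop, since loops are odd. Take a shortest path in $D-v$ from $Z_1-v$ to $Z_2-v$, say starting at $t$, and continue it along $Z_2$ to $v$. Together with $Z_1$, this gives three internally disjoint paths between $t$ and $v$.

As $v$ is mixed on both cycles, the direction taken along $Z_2$ decides whether most of the three arcs at $v$ enter $v$ or leave it. Choose it so that outgoing arcs are in the majority at one of $t,v$ and incoming arcs at the other. Lift the three cycles formed by these paths to $B(D)$. Their union consists of three internally disjoint paths between $t^+$ and $v^-$, or between $v^+$ and $t^-$. The union is even, because its only cycles are the three lifts. This contradicts Lemma 2.2. ∎

**Proof of Theorem 1.1 (algorithm).** First consider a digraph $D$ with weights $w$ for which $B(D)$ is even. Let $L=1+\|w\|_1$. Give $u^+v^-$ the weight $w_{uv}$, the link $v^+v^-$ the weight $w_v+L$, and the facility $v^+$ the weight $-L$. A solution of (BP) that opens some $v^+$ without using its link has negative value, so it is not optimal. The other solutions correspond to the 0–1 points of $P(D)$, with equal values. Thus Lemma 2.3 solves the PCLP on $D$. We can also prescribe $y_v=1$ or $y_v=0$, by first adding $1+\|w\|_1$ to $w_v$ or subtracting it. By Lemma 2.4, all this applies to every block of $G$ and to its subgraphs.

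We may assume that $G$ is connected. If it has more than one block, take a block $D$ containing just one cut vertex $v$. Compute the optima $\gamma_1$ and $\gamma_0$ on $D$ with $y_v=1$ and $y_v=0$, and the optimum $\gamma$ on $D-v$. The best contribution of $D$ is $\gamma_1$ if $v$ is open, $\gamma$ if $v$ is served from outside $D$, and $\gamma_0$ otherwise.

Delete $D-v$, reset $w_v$ to $\gamma_1-\gamma_0$, and add $\gamma-\gamma_0$ to the weight of every remaining arc entering $v$. The value of any solution of the smaller instance, plus $\gamma_0$, is then the value of its best extension to $G$. In particular, the new weights are differences of values of solutions of the original instance, so they stay bounded by $\|w\|_1$.

Repeat until one block remains, solve it, and extend the solution. Each block needs at most three calls of Lemma 2.3. Since the blocks partition the arcs, the total time is $O(m^2\log m)$. ∎

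**Proof of Theorem 1.2.** Again (iii)⇒(ii) is the Edmonds–Giles theorem.

(ii)⇒(i). Let $Z$ be a cycle of $G^*$. Put $y=\frac12$ on its facilities and $y=1$ on all others. Serve the customers of $Z$ by putting $x=\frac12$ on its arcs. Serve any other customer by two arcs of value $\frac12$ or, if it has degree one, from its neighbor in $F^*$. An integral point in the smallest face of $Q(G)$ containing this point shows, as before, that $Z$ has $2\sum_{u\in F\cap V(Z)}y_u$ heads.

(i)⇒(iii), and the algorithm. Let $c$ be integral with finite optimum. Then $c_u\ge0$ for all $u\in F$. By weak duality, it suffices to compute a 0–1 solution of (UP), of cost $\kappa$ say, and to show that (UD) has an integral solution of value at least $\kappa$.

Replace each $u\in F^*$ by one copy for each of its arcs. Give the cost $c_u$ to one copy whose customer has degree one, and cost 0 to the others. The former copy must be open, so a 0–1 solution of the new instance gives one of the original instance with the same cost. A dual solution of the new instance is feasible for the original one, by summing the constraints of the copies. All cycles of the new digraph lie in $G^*$. We may therefore assume that $G$ is even.

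Let $L=1+\|c\|_1$, and apply Theorem 1.1 with $w_{uv}=L-c_{uv}$, with $w_u=-c_u$ on $F$, and with $w_v=0$ on $C$. By the choice of $L$, the optimal 0–1 solution found serves every customer. It is thus feasible for (UP), and its profit is $L|C|-\kappa$, where $\kappa$ is its cost.

Let $(\alpha,\beta)$ be an integral optimal solution of (PD), and put $\alpha'_v=L-\alpha_v$ for $v\in C$. Then

$$
\alpha'_v-\beta_{uv}\le c_{uv},\qquad \sum_v\beta_{uv}\le c_u+\alpha_u,\qquad \sum_{v\in C}\alpha'_v=\kappa+\sum_{u\in F}\alpha_u .
$$

While some $u$ has $\sum_v\beta_{uv}>c_u\ (\ge0)$, choose a positive $\beta_{uv}$ and decrease both it and $\alpha'_v$ by 1. After at most $\sum_{u\in F}\alpha_u$ steps, $(\alpha',\beta)$ is an integral solution of (UD) of value at least $\kappa$. ∎
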